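# Model Selection Beyond the Root-n Rate Using Learning Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*—We combine countably many classification rules into one and compare it with the true excess error probability of the best of them. Let $r_n$ be any prescribed rate slower than exponential. If one of the rules stays within $O(r_n)$ of the best at all sample sizes, then an oracle inequality with remainder $O(r_n)$ holds outside a bounded number of finite ranges of sample sizes. No condition on the noise is needed. It follows that a family of distributions can be learned at rate $r_n$, with distribution-dependent constants, if and only if it is a countable union of families with minimax risk $O(r_n)$. We also determine which countable sets of rates satisfying a doubling condition can be preserved simultaneously, in this distribution-dependent sense, for every list of rules. For the rates $n^{-a}$, the condition is that at most one exponent is $1/2$ or larger.**

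***Index Terms*—Pattern recognition, model selection, complexity regularization, oracle inequalities, individual rates of convergence, adaptation.**

## I. Introduction

Let $(X,Y)$ be a random pair in $\mathcal R^d\times\{0,1\}$ with distribution $P$, and let $\eta(x)=\boldsymbol P\{Y=1\mid X=x\}$. A *decision* is a Borel function $\phi:\mathcal R^d\to\{0,1\}$. Its error probability $L(\phi)=\boldsymbol P\{\phi(X)\ne Y\}$ is at least the error $L^*$ of the Bayes decision $\phi^*=I_{\{\eta>1/2\}}$, and the difference is

$$\Delta(\phi)=L(\phi)-L^*=\boldsymbol E\left\{|2\eta(X)-1|\,I_{\{\phi(X)\ne\phi^*(X)\}}\right\}.\tag{1}$$

A *rule* $g$ is a sequence of Borel functions $g_n(x,D_n)$ with values in $\{0,1\}$, where $D_n$ consists of $n$ independent copies of $(X,Y)$. Its *learning curve* is

$$\mathcal E_n(g)=\boldsymbol E\,\Delta\big(g_n(\cdot,D_n)\big).$$

A *rate* is a nonincreasing sequence $r_n\in(0,1]$ with $r_n\to0$ and $\log(1/r_n)=o(n)$. Formulas such as $\sqrt{\log n/n}$ are meant for large $n$. We say that $g$ *attains* $r$ at $P$ if $\mathcal E_n(g)=O(r_n)$, where the constant may depend on $P$.

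Given classes $\mathcal C^{(1)},\mathcal C^{(2)},\dots$ with finite VC dimensions $V_k$, Lugosi and Zeger [18] showed that complexity regularization yields a rule $\hat g$ with

$$\mathcal E_n(\hat g)\le\inf_k\left(C\sqrt{\frac{V_k\log n+k}{n}}+\inf_{\phi\in\mathcal C^{(k)}}\Delta(\phi)\right).\tag{2}$$

Their aim was to do as well as a designer who is told the best class in advance. Inequality (2) matches that designer's worst-case bound. The designer's actual error may be far smaller. Rates faster than $n^{-1/2}$ are common [19], and rates faster than $1/n$ also occur [3]. The natural goal is therefore to take arbitrary rules $g^{(1)},g^{(2)},\dots$ and compete with their true learning curves (see [6]).

The standard method trains every rule on $m$ pairs and minimizes its error on $m$ further pairs plus the penalty $\sqrt{\log(k+1)/m}$. By Hoeffding's inequality and the union bound, the selected decision $f$ satisfies

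$$\boldsymbol E\Delta(f)\le\inf_k\left(\mathcal E_m(g^{(k)})+2\sqrt{\frac{\log(k+1)}m}+\frac2{\sqrt m}\right).\tag{3}$$

Data-dependent penalties and aggregation refine (2) and (3), especially under conditions on the noise [2], [5], [14], [15], [19]. Their remainders are of order at least $n^{-1/2}$ in general and at least $1/n$ under the strongest noise conditions. No improvement is possible uniformly over distributions and sample sizes.

For a fixed distribution, less is known. Individual rates of convergence were studied by Antos and Lugosi [1] and classified for concept classes by Bousquet *et al.* [7] and Hanneke and Moran [12]. In particular, [12] obtains every rate slower than exponential against a class of fixed decisions with no infinite Littlestone tree. Høgsgaard, Rebeschini, and Wegel [13] study the conflict between such rates and uniform guarantees in aggregation. Closest to our method is the work of Yang [21], who gave conditions under which cross validation, with most of the data used for testing, identifies the asymptotically better of two rules.

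In this paper we show that the remainder can be made as small as any prescribed rate $r_n$. Suppose that some rule $g^{(k)}$ stays within $cr_m$ of the best rule at every sample size $m$, and put $\Lambda=c+2\log_2(k+1)$. We construct a rule, not depending on $k$ or $c$, such that

$$\mathcal E_n(\hat g)\le3\inf_j\mathcal E_n(g^{(j)})+11\Lambda r_n$$

for all $n$ outside at most $6\Lambda$ finite ranges (Theorem 1). In particular, $\hat g$ attains $r$ wherever one of the given rules does. To our knowledge, this was not known in general for any $r_n=o(n^{-1/2})$. It leads to a characterization of the individual rates of an arbitrary family of distributions (Corollary 2).

We then ask whether the rate must be prescribed. Theorem 2 gives a necessary and sufficient condition for preserving countably many rates at once, assuming that they satisfy a doubling condition. For example, let $1/2\le a<b$. Either $n^{-a}$ or $n^{-b}$ can be preserved alone. If $n^{-b}$ is preserved, however, the best general guarantee in place of $n^{-a}$ is $\sqrt{\log n/n}$, no matter how large $a$ is. Thus the rate in (2), whose logarithm can otherwise be removed, is the exact price of adaptation.

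The conflict can be confined to very sparse ranges of sample sizes (Theorem 3). It arises already for thresholds on the line (Theorem 4). When $L^*=0$, the critical rate moves from $n^{-1/2}$ to $1/n$ (Theorem 5). All results are information-theoretic, and we make no claim of computational efficiency.

Several ingredients are borrowed. Eliminating countably many refutable hypotheses goes back to Gold [11], Cover [9], and Dembo and Peres [10]. We count exceptional ranges as mistakes are counted for the weighted majority algorithm [17]. The biased comparisons and the two-point inequality follow Lepski [16] and Brown and Low [8], where a logarithmic price appears for maximal risks (see also [20]).

## II. Voting Among Unrejected Rules

Let $g^{(1)},g^{(2)},\dots$ be a list of rules, with repetitions allowed. Write $\lambda_k(m)=\boldsymbol EL(g^{(k)}_m)$, and define the *regret*

$$R_k(m)=\lambda_k(m)-\inf_j\lambda_j(m).$$

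Note that $0\le R_k(m)\le\mathcal E_m(g^{(k)})$. A *claim* is a pair $(k,\rho)$, where $\rho$ is a positive sequence. It is *true* if $R_k(m)\le\rho_m$ for all $m\ge1$.

With $n$ observations we cannot check a claim accurately at $m=n$. We can check it very accurately at much smaller $m$, and every false claim is violated at some fixed $m$.

Fix a rate $r$. Let $M_n$ be the largest positive integer $M$ with

$$M2^{M+1}e^{-n/(2M^3)}\le r_n,\tag{4}$$

and let $M_n=0$ if there is none. Then $M_n<n$, and $M_n\to\infty$ because $\log(1/r_n)=o(n)$.

For $1\le m\le M_n$, form $\lfloor n/(m+1)\rfloor$ disjoint blocks of $m+1$ pairs from $D_n$. Let $\hat\lambda_k(m)$ be the fraction of blocks in which $g^{(k)}_m$, trained on the first $m$ pairs, misclassifies the last. The claim $(k,\rho)$ is *rejected* if $k\le2^{M_n}$ and

$$\hat\lambda_k(m)-\hat\lambda_j(m)>\rho_m+3/M_n\quad\text{for some }1\le m\le M_n,\ j\le2^{M_n}.\tag{5}$$

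For positive integers $k,c$, give the claim $(k,cr)$ the weight

$$w(k,c)=\frac{2^{-c}}{k(k+1)}.$$

These weights sum to one. Each unrejected claim $(k,cr)$ casts its weight for the label $g^{(k)}_n(x,D_n)$. The *voting rule* $\hat g$ returns the label with the larger total weight, and returns $0$ in a tie.

To describe the exceptional sample sizes, put

$$K_n=\lceil5\max(n,1/r_n)\rceil,$$

and let $T(n)$ be the least integer such that $M_{n'}\ge K_n$ for all $n'\ge T(n)$. A *window* is an interval of integers $[n,T(n))$. The function $T$ depends only on $r$. If $r_n=n^{-a}$, then $M_n\ge\lfloor n^{1/4}/2\rfloor$ for large $n$, so $T(n)=O(n^{4\max(1,a)})$.

*Theorem 1:* Let $r$ be a rate and let $\hat g$ be the voting rule. Suppose that, for the distribution $P$, there are positive integers $k,c$ with $R_k(m)\le cr_m$ for all $m$. Put $\Lambda=c+2\log_2(k+1)$. Then

$$\mathcal E_n(\hat g)\le3\inf_j\mathcal E_n(g^{(j)})+11\Lambda r_n\tag{6}$$

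for every $n$ outside a union of at most $6\Lambda$ windows.

For given $k$ and $c$, the constants and the bound on the number of windows are the same for all distributions. The positions of the windows depend on $P$.

*Remark:* If $r_n=o(n^{-1/2})$, no rule can avoid the windows, and their number must be of order $\log k$. Let $X$ be uniform on $q$ points, with $\eta=1/2\pm1/(8\sqrt{N_i})$ at the $i$th point. Let the list consist of the $2^q$ fixed decisions on these points. One of them is the Bayes decision, so we may take $\Lambda\le2q+3$.

For $n\le N_i$, Pinsker's inequality shows that changing the $i$th sign moves the law of $D_n$ by at most $1/2$ in total variation. With random signs, any rule therefore disagrees with $\phi^*$ at the $i$th point with probability at least $1/4$. Hence, for some choice of signs, at least $q/8$ indices satisfy $\mathcal E_{N_i}\ge1/(32q\sqrt{N_i})$. If the $N_i$ are large and $N_{i+1}\ge T(N_i)$, these violations of (6) require separate windows.

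Polynomial length is also necessary. Take $q=1$ and $r_n=n^{-a}$ with $a>1/2$. Then every $n$ between a constant times $N_1^{1/(2a)}$ and $N_1$ violates (6) for one of the two signs.

Since windows are finite, Theorem 1 has the following consequence.

*Corollary 1:* For every rate $r$ and every list of rules, the voting rule attains $r$ at each distribution at which some rule in the list attains $r$.

For instance, the list may contain empirical error minimization over $\mathcal C^{(k_n)}$ for every computable sequence $k_n$. It may also contain the plug-in rules of [3], applied after countably many feature maps. If any of these converges as $n^{-3}$, then so does the voting rule built for $r_n=n^{-3}$.

The condition $\log(1/r_n)=o(n)$ cannot be dropped. If $X$ is constant and $\eta=1/2\pm\epsilon$, one of the two constant decisions is optimal. For any rule, however, the excess errors under the two signs sum to at least $2\epsilon(1-2\epsilon)^n$, and $\epsilon$ may be arbitrarily small.

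The *minimax risk* of a family $\mathcal P$ of distributions is $\inf_{g_n}\sup_{P\in\mathcal P}\mathcal E_n(g)$. The next result shows that countable decomposition, the principle behind (2), describes individual rates exactly.

*Corollary 2:* For any family $\mathcal P$ and any rate $r$, the following are equivalent.

a) Some rule attains $r$ at every $P\in\mathcal P$.

b) $\mathcal P$ is a countable union of families, each with minimax risk $O(r_n)$.

If $\mathcal P$ is closed and separable in total variation, they are also equivalent to the following.

c) Every nonempty closed subset of $\mathcal P$ has a nonempty relatively open subset with minimax risk $O(r_n)$.

*Proof:* Given a rule $g$ as in a), the sets

$$\mathcal P_c=\{P\in\mathcal P:\mathcal E_n(g)\le cr_n\text{ for all }n\},\qquad c=1,2,\dots,$$

prove b). They are relatively closed, since $\mathcal E_n(g)$ is continuous in total variation. If $\mathcal P$ is closed, Baire's theorem then gives c). Given b), choose a nearly minimax rule for each family and apply Corollary 1 to obtain a).

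Assume c), and call a family *learnable* if it satisfies a). By Corollary 1, countable unions of learnable families are learnable. By separability, the union $O$ of all learnable open subsets of $\mathcal P$ is learnable. If $\mathcal P\setminus O$ were nonempty, c) would give an open set $V$ with $V\setminus O$ nonempty and learnable. Then $V$ would be learnable and hence contained in $O$, a contradiction. □

## III. Proof of Theorem 1

We compare the rejection test with a nonrandom version of it. A claim $(k,\rho)$ *fails at level* $M$ if $k\le2^M$ and

$$\lambda_k(m)-\lambda_j(m)>\rho_m+5/M\quad\text{for some }1\le m\le M,\ j\le2^M.$$

Otherwise it *survives* level $M$. Every claim survives level $0$, and failure at one level implies failure at all higher levels. A claim is true if and only if it survives every level.

If $(j,\rho)$ survives level $K_n$ and $j,k\le2^{K_n}$, then, since $n\le K_n$ and $5/K_n\le r_n$,

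$$\lambda_j(n)\le\lambda_k(n)+\rho_n+r_n.\tag{7}$$

*Lemma 1:* There is an event $\Omega_n$ of probability at least $1-r_n$ on which every claim surviving level $K_n$ is unrejected, and every unrejected claim survives level $M_n$.

*Proof:* The case $M_n=0$ is trivial. Otherwise put $M=M_n$, and let $\Omega_n$ be the event that $|\hat\lambda_k(m)-\lambda_k(m)|\le1/M$ for all $m\le M$ and $k\le2^M$. Each estimate is an average of at least $n/(4M)$ independent indicators with mean $\lambda_k(m)$. Hoeffding's inequality and (4) give $\boldsymbol P\{\Omega_n^c\}\le r_n$.

On $\Omega_n$, the differences in (5) are accurate to within $2/M$. Thus a claim failing at level $M$ is rejected. Conversely, a rejected claim has a true difference exceeding $\rho_m+1/M$. Since $K_n\ge5M$, it fails at level $K_n$. □

Let $W_M$ be the total weight of the claims $(j,br)$ that survive level $M$. This sequence is nonincreasing, and $W_M\ge w(k,c)\ge2^{-\Lambda}$. Call $n$ *exceptional* if

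$$W_{K_n}<\tfrac78W_{M_n}.$$

Let $n_1$ be the first exceptional integer, and let $n_{i+1}$ be the first exceptional integer that is at least $T(n_i)$. The windows $[n_i,T(n_i))$ cover all exceptional integers. Since $M_{n_{i+1}}\ge K_{n_i}$, the existence of $n_q$ implies

$$2^{-\Lambda}\le W_{K_{n_q}}<(7/8)^q.$$

Hence there are at most $6\Lambda$ such windows.

Now let $n$ be nonexceptional. We may assume $\Lambda r_n<1$, for otherwise (6) is trivial. Then $K_n\ge5\Lambda$, and in particular $k\le2^{K_n}$.

Let $G$ be the set of claims $(j,br)$ that survive level $K_n$ and satisfy $j\le2^{K_n}$ and $b\le\Lambda+5$. Each of the last two restrictions removes weight at most $2^{-\Lambda-4}$. Therefore

$$w(G)\ge\tfrac78W_{K_n}\ge\tfrac34W_{M_n}.$$

On $\Omega_n$, the set $U$ of unrejected claims contains $G$ and has weight at most $W_{M_n}\le\frac43w(G)$. If the vote disagrees with $\phi^*(x)$, the claims in $U$ that agree with $\phi^*(x)$ have weight at most $w(U)/2\le\frac23w(G)$. At least one third of the weight of $G$ then disagrees with $\phi^*(x)$. By (1), on $\Omega_n$,

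$$\Delta(\hat g_n)\le\frac3{w(G)}\sum_{(j,br)\in G}w(j,b)\,\Delta(g^{(j)}_n).\tag{8}$$

For each claim in $G$, inequality (7), the hypothesis, and $c\le\Lambda-2$ give

$$\mathcal E_n(g^{(j)})\le\inf_i\mathcal E_n(g^{(i)})+(c+b+1)r_n\le\inf_i\mathcal E_n(g^{(i)})+(2\Lambda+4)r_n.$$

The set $G$ is not random, and the right-hand side of (8) is nonnegative. Taking expectations and adding $\boldsymbol P\{\Omega_n^c\}$, we obtain

$$\mathcal E_n(\hat g)\le3\inf_i\mathcal E_n(g^{(i)})+(6\Lambda+13)r_n.$$

Since $\Lambda\ge3$, this proves (6). □

## IV. Adaptation to Several Rates

The voting rule is built for one rate. We now ask for a rule that serves many rates at once, and we allow it to replace a rate by a slower one.

A rate $s$ is *regular* if $s_n\le Ds_{2n}$ for some constant $D$ and all $n$. With $\beta=\log_2D$, this implies

$$s_m\le D(n/m)^\beta s_n,\qquad m\le n.\tag{9}$$

In particular, a regular rate decreases at most polynomially.

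Consider countably many pairs of rates $(s^{(i)},t^{(i)})$, with $s^{(i)}$ regular and $s^{(i)}\le t^{(i)}$. Call the collection *adaptable* if, for every list of rules, there is one rule $\hat g$ with the following property. For every $i$ and every $P$, if some listed rule attains $s^{(i)}$ at $P$, then $\hat g$ attains $t^{(i)}$ at $P$. When $t^{(i)}=s^{(i)}$, we say that $\hat g$ *preserves* this rate.

*Theorem 2:* Such a collection is adaptable if and only if for every $i$ there is a constant $C_i>0$ such that, for every $j$,

$$s^{(i)}_n\exp\left(-C_i\,n\,\big(t^{(i)}_n\big)^2\right)=O\big(t^{(j)}_n\big).\tag{10}$$

If this condition fails, adaptation is impossible already for one fixed list of two rules on the real line.

For the pairs $(n^{-b},n^{-b})$ and $(n^{-a},t)$, with $1/2\le a<b$, the condition says exactly that $\sqrt{\log n/n}=O(t_n)$. This is the example from the Introduction.

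Theorem 2 is proved in Section V. Its positive part uses the following comparison.

*Lemma 2:* Let $f,h$ be decisions and let $\tau\ge0$. Set $\phi=f$ if the empirical error of $h$ on $m$ independent pairs exceeds that of $f$ by more than $\tau$, and set $\phi=h$ otherwise. Then

$$\boldsymbol E\Delta(\phi)\le\Delta(h)+\Delta(f)e^{-m\tau^2/2},\tag{11}$$

$$\boldsymbol E\Delta(\phi)\le\Delta(f)+\tau+m^{-1/2}.\tag{12}$$

*Proof:* Let $Z$ be the difference of the empirical errors. It is an average of $m$ independent variables in $[-1,1]$ with mean $L(h)-L(f)$. If this mean is nonnegative, (11) is immediate. Otherwise Hoeffding's inequality gives $\boldsymbol P\{Z>\tau\}\le e^{-m\tau^2/2}$, which proves (11). In all cases $L(\phi)-L(f)\le\tau+|Z-\boldsymbol EZ|$, which proves (12). □

*Corollary 3:* Let $A\subset(0,\infty)$, not necessarily countable. The rates $n^{-a}$, $a\in A$, can be preserved simultaneously for every list of rules if and only if $A$ has at most one element in $[1/2,\infty)$.

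*Proof:* Two exponents $1/2\le a<b$ violate (10).

Conversely, choose $b\ge1/2$ so that all elements of $A\setminus\{b\}$ are less than $1/2$. Form four blocks of $m=\lfloor n/4\rfloor$ pairs. Use two blocks to obtain $f$ as in (3). Use the third to train the voting rule for the rate $n^{-b}$, obtaining $h$. Apply Lemma 2 on the fourth block with $\tau=\sqrt{2b\log n/m}$. By (11) and Corollary 1, the rate $n^{-b}$ is preserved. By (12) and (3), so is every $n^{-a}$ with $a<1/2$. □

The rule just constructed also satisfies (3) with an extra term $O(\sqrt{\log n/n})$, uniformly over distributions. It therefore retains a guarantee of the classical kind inside the windows.

The next result shows that the obstruction in Theorem 2 can be confined to as sparse a sequence of windows as we wish.

*Theorem 3:* Let $r$ be a rate, and let $\mathcal S$ be a countable set of rates with $r_n=O(s_n)$ for each $s\in\mathcal S$. Let $J_n\le n$ be a nondecreasing, unbounded sequence of positive integers. For every list of rules there is a rule $\hat g$ with the following property. For every $P$ there is a set $E$ of sample sizes such that $E\cap[1,N]$ is covered by $J_N$ windows for each $N$, and

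$$\mathcal E_n(\hat g)\le\inf_j\mathcal E_n(g^{(j)})+O(s_n),\qquad n\notin E,$$

whenever $s\in\mathcal S$ and $R_k(n)=O(s_n)$ for some $k$.

*Proof:* Enumerate the claims $(k,cs)$, with $k,c$ positive integers and $s\in\mathcal S$, so that the $l$th claim has $k\le l$. Among the first $J_n$ claims, select an unrejected claim $(j,\rho)$ with smallest $\rho_n$, taking the first in a tie. Output $g^{(j)}_n$, or output $0$ if all are rejected.

Let $E$ be the set of $n$ for which one of the first $J_n$ claims survives level $M_n$ but fails at level $K_n$. If this happens to a claim at $n$, it cannot happen to that claim at any $n'\ge T(n)$. Thus each claim accounts for at most one window.

Let $(k,cs)$ be true, and let $n\notin E$ be large. On $\Omega_n$, the unrejected claims among the first $J_n$ are exactly those that survive level $K_n$. The selected claim is then a nonrandom $(j,\rho)$ with $\rho_n\le cs_n$. By (7),

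$$\mathcal E_n(\hat g)\le\mathcal E_n(g^{(j)})+r_n\le\inf_i\mathcal E_n(g^{(i)})+2cs_n+2r_n.\qquad\square$$

For example, with $r_n=n^{-\log n}$, one rule preserves all rates $n^{-a}$ with rational $a>0$ outside such a set $E$.

## V. Proof of Theorem 2

*Sufficiency:* Enumerate the triples $(k,c,i)$, with $k,c$ positive integers, as $(k_l,c_l,i_l)$, $l\ge1$. Abbreviate $s^l=s^{(i_l)}$, $t^l=t^{(i_l)}$, and $C^l=C_{i_l}$. Claim $l$ is $(k_l,c_ls^l)$.

Apply the rejection test (5), for the rate $e^{-\sqrt n}$, to the first $\lfloor n/2\rfloor$ pairs. Put $m_l=\lfloor n2^{-l-2}\rfloor$, and let $l_n$ be the largest $l$ with $m_l\ge1$. (For $n<8$, output $0$.) From the remaining pairs reserve, for each $l\le l_n$, a training block and a test block of size $m_l$, all disjoint. Let $f_l$ be the decision that $g^{(k_l)}$ produces from training block $l$.

Start with $h_{l_n+1}\equiv0$, and define $h_l$ for $l=l_n,\dots,1$ as follows.

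1) If claim $l$ is rejected, set $h_l=h_{l+1}$.

2) If it is unrejected and $t^l_n<n^{-1/2}$, set $h_l=f_l$.

3) Otherwise obtain $h_l$ from Lemma 2 on test block $l$, with $f=f_l$, $h=h_{l+1}$, and $\tau=t^l_n\sqrt{2C^ln/m_l}$.

The output is $h_1$.

Suppose $\mathcal E_m(g^{(k)})\le cs^{(j)}_m$ for all $m$, and let $q$ be the number of the triple $(k,c,j)$. Claim $q$ is true. For large $n$, on the event of Lemma 1, the unrejected claims among $1,\dots,q$ are exactly the true ones. The complement of this event has probability $O(t^{(j)}_n)$ by (9). Condition on a first half of the sample that lies in the event. The constants below do not depend on that half.

By (9), $\boldsymbol E\Delta(f_q)=O(s^{(j)}_n)$. If case 3 applies at step $q$, then both $\tau$ and $m_q^{-1/2}$ are $O(t^{(j)}_n)$. Using (12) in that case, we find in either case that

$$\boldsymbol E\Delta(h_q)=O(t^{(j)}_n),$$

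whatever $h_{q+1}$ may be.

For a true claim $l<q$,

$$\boldsymbol E\Delta(f_l)\le c_ls^l_{m_l}+cs^{(j)}_{m_l}=O\big(s^l_n+s^{(j)}_n\big).$$

Moreover,

$$\boldsymbol E\Delta(h_l)\le\boldsymbol E\Delta(h_{l+1})+e^{C^l}\exp\left(-C^ln(t^l_n)^2\right)\boldsymbol E\Delta(f_l).$$

In case 3 this follows from (11). In case 2 it holds because $n(t^l_n)^2<1$. By (10), the last term is $O(t^{(j)}_n)$. There are fewer than $q$ such steps, so $\boldsymbol E\Delta(h_1)=O(t^{(j)}_n)$.

*Necessity:* We hide finite sets of labeled points in pure noise and add rare observations that reveal them. Imitating a continuous law by many random atoms is a familiar device (see [4]).

Let $U$ be uniform on $[0,1]$, let $\nu_y$ be the law of $(U,y)$, and put $\nu=(\nu_0+\nu_1)/2$. A *record* is a tuple $z=(y,x_1,\dots,x_M)$ with $y\in\{0,1\}$, $M\ge1$, and $x_i\in[0,1]$. Let $\mu_z$ be the uniform distribution on the pairs $(x_i,y)$. Fix a Borel isomorphism $\kappa$ from the space of records onto $[2,3]$. We call $\kappa(z)$ the *key* of $z$, and write $\delta_z$ for the point mass at $(\kappa(z),0)$.

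Define two rules $g^0$ and $g^1$. Both predict $0$ outside $[0,1]$. If $x\in[0,1]$ belongs to a record whose key occurs in the sample, both predict the label of the first such record. At all other points of $[0,1]$, the rule $g^y$ predicts $y$.

Suppose the condition of the theorem fails for $i$, and write $s=s^{(i)}$ and $t=t^{(i)}$. For every positive integer $B$ there is then an index $j(B)$ with

$$\limsup_{n\to\infty}\frac{s_ne^{-32B^2nt_n^2}}{t^{(j(B))}_n}=\infty.\tag{13}$$

Given any rule $g$, we construct a distribution at which it fails to adapt to $g^0$ and $g^1$. Start with $P_0=\nu$ and $n_0=2$. At stage $l$ we choose a sample size $n_l$, a weight $w_l$, and a record $z_l$ with label $y_l$, whose points are distinct and have not been used before. We then set

$$P_l'=(1-w_l)P_{l-1}+w_l\mu_{z_l},\qquad P_l=\left(1-\frac1{n_l}\right)P_l'+\frac1{n_l}\delta_{z_l}.$$

The choices will satisfy

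$$w_l+1/n_l\le2^{-l}/n_{l-1}.\tag{14}$$

Consequently $n_l\ge2n_{l-1}$, and $P_l$ converges in total variation to a distribution $P$. In $P$, the component $\nu$ has weight at least $1/2$, the component $\mu_{z_l}$ has weight between $w_l/2$ and $w_l$, and $\delta_{z_l}$ has weight at least $1/(2n_l)$. Also $P\ge(1-1/n_l)^2P_l'$, so the law of $n_l$ observations from $P$ dominates $1/16$ times their law under $P_l'$.

Every decision has error $1/2$ under $\nu$, and some decision is correct on all the atoms. Hence the excess error of a decision is the total mass of the atoms it misclassifies. In particular,

$$\mathcal E_n(g^y)\le\sum_{l:\,y_l\ne y}w_l\,e^{-n/(2n_l)}.\tag{15}$$

We now describe stage $l$. Let $B$ be one plus the number of earlier records with label $0$. By (13), we can choose $n=n_l$ so that

$$Bt_n+\frac1n\le\frac{2^{-l}}{n_{l-1}},\qquad s_n\le\frac{s_{n_{l-1}}}2,\qquad s_ne^{-32B^2nt_n^2}\ge l\,t^{(j(B))}_n.\tag{16}$$

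Put $v_0=Bt_n$ and $v_1=s_n$, so that $v_1\le v_0\le1/4$. Consider the auxiliary distributions

$$Q_y=(1-v_y)P_{l-1}+v_y\nu_y,\qquad y=0,1.$$

Since $P_{l-1}\ge\nu_y/4$, both have densities with respect to $P_{l-1}$ taking values in $[1-v_0,1+3v_0]$. Therefore

$$\chi^2=\int\left(\frac{dQ_0}{dQ_1}-1\right)^2dQ_1\le32v_0^2.$$

Let $e_y=\boldsymbol P\{g_n(U,D_n)\ne y\}$, where $D_n$ is drawn from $Q_y$ independently of $U$. The Cauchy–Schwarz inequality, applied to the event $\{g_n(U,D_n)=0\}$, gives $(1-e_0)^2\le e_1(1+\chi^2)^n$. Thus

$$e_0\ge\tfrac12\qquad\text{or}\qquad e_1\ge\tfrac14e^{-n\chi^2}.\tag{17}$$

Take $y=y_l=0$ if the first inequality holds, and $y=y_l=1$ otherwise. Set $w_l=v_y$. Then (14) holds.

To choose $z_l$, draw its $M=(n+1)^2$ points independently and uniformly from $[0,1]$. A sample of size $n$ from $P_l'$ and a test point from $\mu_{z_l}$ can be generated using $n+1$ independent uniform indices in $\{1,\dots,M\}$, one for each observation. These indices are distinct with probability at least $1/2$. Given that they are distinct, the sample has law $Q_y^n$ and the test point is an independent copy of $U$.

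The probability that $g_n$ misclassifies the test point, averaged over the record, is therefore at least $e_y/2$. We fix a record for which it is at least $e_y/2$. Its points may be taken distinct and new, since this holds almost surely. Whatever is chosen at later stages, under $P$ we have

$$\mathcal E_n(g)\ge\frac{w_l}2\cdot\frac1{16}\cdot\frac{e_y}2.$$

By (16) and (17),

$$\mathcal E_{n_l}(g)\ge\begin{cases}B\,t_{n_l}/128,&y_l=0,\\[2pt] l\,t^{(j(B))}_{n_l}/256,&y_l=1.\end{cases}\tag{18}$$

The rule $g^0$ always attains $s$ at $P$. Indeed, by (15), its excess error is at most $\sum_ls_{n_l}e^{-n/(2n_l)}$. The terms with $n_l\ge n$ sum to at most $2s_n$. By (9), each remaining term is at most

$$Ds_n(n/n_l)^\beta e^{-n/(2n_l)}\le D's_n\,n_l/n$$

for a constant $D'$, and these terms sum to at most $2D's_n$.

If infinitely many records have label $0$, then $B\to\infty$, and (18) shows that $g$ does not attain $t$, although $g^0$ attains $s$.

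If only finitely many do, then $B$ is eventually constant. By (15), $\mathcal E_n(g^1)$ is exponentially small, so $g^1$ attains $s^{(j(B))}$. By (18), $g$ does not attain $t^{(j(B))}$. In both cases adaptation fails. □

*Remark:* The same two rules show that the hypothesis of Theorem 1 cannot be replaced by $\inf_j\mathcal E_n(g^{(j)})=O(r_n)$ when $r_n=o(n^{-1/2})$. Run the construction with $v_0=v_1=1/(8\sqrt{n_l})$. By (17), it gives $\mathcal E_{n_l}(g)\ge1/(4096\sqrt{n_l})$ at every stage.

Choose increasing $N_l$ with $e^{-n/(2n_l)}\le r_n$ for all $n\ge N_l$. Take $n_{l+1}$ so large that (14) holds and $w_{l+1}\le2^{-l}r_{N_l}$. Then (15) gives $\mathcal E_n(g^{y_l})\le2r_n$ for $N_{l-1}\le n<N_l$. Thus an oracle that may switch between two rules infinitely often cannot be matched in general.

## VI. Two Special Cases

The rules $g^0$ and $g^1$ are artificial, but the logarithmic price also appears in a simple instance of the setting of [18]. Let $\phi_\theta(x)=I_{\{x\ge\theta\}}$ on the real line. If some $\phi_\theta$ is optimal, empirical error minimization attains $n^{-1/2}$ (see [6]). If a rational $\theta$ is optimal, any prescribed rate can be attained, by Corollary 1 applied to the fixed decisions $\phi_\theta$ with $\theta$ rational.

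*Theorem 4:* Let $a>1/2$ and let $t$ be a rate. Consider rules that attain $n^{-a}$ whenever a rational threshold is a Bayes decision, and attain $t$ whenever any threshold is a Bayes decision. Such a rule exists if and only if $\sqrt{\log n/n}=O(t_n)$.

*Proof:* For existence, take the list consisting of the rational thresholds and empirical error minimization over all thresholds. By Theorem 2, the rates $n^{-a}$ and $\sqrt{\log n/n}$ can be preserved together.

Conversely, assume $\liminf t_n/\sqrt{\log n/n}=0$, and let $g$ be any rule. Put $b=a-1/2$. Start with the point mass $P_0$ at $(0,0)$, the interval $H=(0,1)$, a rational $\theta\in H$, and $n_0=2$.

At stage $l$, pick $x_l\in H$ with $x_l>\theta$, and put $w=2^{-l}/n_{l-1}$. Choose $n=n_l>n_{l-1}$ so that $\gamma=\sqrt{b\log n/(6nw)}$ satisfies

$$\gamma\le1/2,\qquad w\gamma\ge l\max(t_n,n^{-1/2}).$$

Let $\mu_y$ be the distribution under which $X=x_l$ and $\boldsymbol P\{Y=y\}=(1+\gamma)/2$. For $Q_y=(1-w)P_{l-1}+w\mu_y$ we have

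$$\chi^2=\frac{4w\gamma^2}{1-\gamma^2}\le\frac{b\log n}n.$$

Let $e_y$ be the probability under $Q_y$ that $g_n(x_l,D_n)\ne y$. As in (17), either $e_0\ge1/2$ or $e_1\ge n^{-b}/4$.

In the first case set $P_l=Q_0$, replace $H$ by $H\cap(x_l,\infty)$, and choose a new rational $\theta\in H$. Otherwise set $P_l=Q_1$, replace $H$ by $H\cap(-\infty,x_l)$, and keep $\theta$.

The limit $P$ dominates $(1-1/n_l)P_l$. Hence $\mathcal E_{n_l}(g)\ge w\gamma e_y/8$ for the chosen $y$. This is at least $l\,t_{n_l}/16$ in the first case and at least $l\,n_l^{-a}/32$ in the second.

If the first case occurs finitely often, the last rational $\theta$ is optimal, and $g$ does not attain $n^{-a}$. Otherwise the points $x_l$ of the first case increase strictly to a limit that is an optimal threshold, and $g$ does not attain $t$. □

Finally we consider distributions with $L^*=0$, the second setting of [18]. Here one observation settles a disagreement between two decisions, and adaptation is easier.

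*Theorem 5:* Let countably many pairs $(s^{(i)},t^{(i)})$ be given, with $s^{(i)}$ regular and $s^{(i)}\le t^{(i)}$. The collection is adaptable over the distributions with $L^*=0$ if and only if for every $i$ there is an $\epsilon_i>0$ such that, for every $j$,

$$s^{(i)}_n\,I_{\{nt^{(i)}_n<\epsilon_i\}}=O\big(t^{(j)}_n\big).\tag{19}$$

In particular, countably many rates $n^{-a}$ can be preserved over these distributions if and only if at most one exponent exceeds $1$.

*Proof:* Compare $f$ and $h$ by finding the first of $m$ test points at which they disagree and selecting the decision that is correct there. If there is no such point, select $h$.

Let $p$ be the probability that only $h$ errs, and let $p'$ be the probability that only $f$ errs. If $p+p'>0$, then $f$ is selected with probability at most $p/(p+p')$, and $h$ with probability at most $p'/(p+p')+(1-p)^m$. The selected decision $\phi$ therefore satisfies

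$$\boldsymbol EL(\phi)\le\min\{2L(h),\ 2L(f)+1/m\},$$

and this is trivially true if $p+p'=0$.

Use this comparison in the recursion of Section V, applying case 2 when $nt^l_n<\epsilon_{i_l}$. As before, $\boldsymbol EL(h_q)=O(t^{(j)}_n)$. A true claim $l<q$ at most doubles the expected error in case 3. In case 2 it replaces the expected error by $O(s^l_n+s^{(j)}_n)$, which is $O(t^{(j)}_n)$ by (19). This proves sufficiency.

If the condition fails for $i$, write $s=s^{(i)}$ and $t=t^{(i)}$. For each positive integer $B$ there is a $j(B)$ such that $s_n/t^{(j(B))}_n$ is unbounded on $\{n:Bnt_n<1\}$. Repeat the construction of Section V, starting from the point mass $P_0$ at $(4,0)$ and using records with a single new point $x_l$. The limit then has $L^*=0$.

In (16), replace the last requirement by $Bnt_n<1$ and $s_n\ge l\,t^{(j(B))}_n$. Choose $y_l$ so that $g_n(x_l,D_n)\ne y_l$ with probability at least $1/2$ under $P_{l-1}$. Since $w_l\le1/n_l$, we have $P\ge(1-1/n_l)^3P_{l-1}$. Consequently

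$$\mathcal E_{n_l}(g)\ge\frac{w_l}2\cdot\frac1{64}\cdot\frac12.$$

This gives (18) with $256$ in place of $128$, and the argument following (18) applies unchanged. □
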